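# Critical point correlations of random Gaussian fields in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the arrangement of the critical points of an isotropic Gaussian field on $\mathbb R^d$ for large $d$. The covariance is fixed, smooth, decaying and admissible in every dimension, and it is not a single Gaussian. Although the mean spacing of critical points is of order one, we prove that they form pairs of opposite topological charge at mean distance of order $d^{-1/2}$. At every height strictly between two thresholds, the rescaled configuration seen from a typical critical point converges in law. The limit is the critical set of a random cubic in infinitely many variables. It is independent of the height and depends on the covariance through one number. Strictly beyond the thresholds, a typical critical point has no neighbour within a fixed distance. We also prove that a typical minimum has no other minimum within a fixed distance.

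## 1 Introduction

Gaussian fields of many variables are the standard model of a complex energy landscape. The densities of their critical points, at given height and index, are well understood through random matrix theory [2–5]. Much less is known about where these points lie relative to each other.

Klein and Agam [1] found that the pair correlation $\mathcal C(r)$ behaves at short range as $r^{2-d}$ for all critical points, and as $r^{5-d}$ for minima. Rigorous short range results followed [6–8], as did finiteness of all moments [9]. These works keep $d$ fixed. For large $d$, neighbours at macroscopic distance have been counted to exponential accuracy in spherical spin glasses by replica methods [10, 11]. Kent-Dobias [11] predicts that saddles of extensive index have neighbours at arbitrarily small macroscopic distances, while marginal minima away from the threshold energy are isolated from one another. As he notes, the calculation cannot detect a finite number of neighbours at vanishing distance.

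The exponents of [1] suggest that something definite happens at such distances. After multiplication by the area element $r^{d-1}$, they no longer contain $d$. In this work we find the scale on which the critical points have a limit as $d\to\infty$, and we construct that limit.

Let $\phi$ be a centred Gaussian field with covariance $G(|x-y|)$. By Schoenberg's theorem, a decaying $G$ that is admissible in every dimension has the form
$$G(r)=\int_{(0,\infty)} e^{-pr^2/2}\,\nu(dp).$$
**We assume throughout that $\nu$ is independent of $d$, is not a point mass, and has finite moments $m_k$ for all $k\ge0$.** We choose units of length and height so that $m_2=m_3=1$, and put
$$\kappa^2=1-\frac1{m_1}\in(0,1),\qquad E_c=m_1+\frac{m_0}{m_1}.$$

A *typical* critical point or minimum is one sampled from the corresponding Palm law and placed at the origin. By ergodicity, Palm probabilities are limiting fractions of points in large boxes. We may also condition on the height $\phi(0)=u$. We say that the point has *level* $E$ if $u/\sqrt d\to E$.

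The mean number of critical points in a ball of radius $r$ is $(r^2/m_1)^{d/2}e^{o(d)}$. Their mean spacing is therefore of order one. Our first result shows that the actual spacing is much smaller.

**Theorem 1.** *For $d\ge2$ there is a translation-equivariant rule which almost surely divides all the critical points into pairs $\{x,x'\}$ with indices of opposite parity. For a typical critical point $x$,*
$$\limsup_{d\to\infty}\sqrt d\;\mathbb E|x-x'|\le 6/\kappa .$$

To describe the limit, take the $\mathrm{Sine}_1$ process of density $1/\pi$, seen from a typical one of its points. Let $\lambda_1,\lambda_2,\dots$ be the other points, ordered by modulus. With independent standard normal variables $J_{ijk}$ and $g_k$, form
$$\mathcal H(z)=\frac12\sum_k\lambda_kz_k^2+Q(z),\qquad Q(z)=\frac1{\sqrt6}\sum_{ijk}J_{ijk}z_iz_jz_k+\frac\kappa2|z|^2\sum_kg_kz_k. \tag{1}$$
Let $\mathcal H^{(N)}$ be the polynomial obtained by keeping the coordinates with $|\lambda_k|\le2^N$.

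We record each critical point together with its critical value. Such configurations *converge* if their points in $|z|\le R$ are eventually in bijection with those of the limit and converge to them. This is required for each $R$ such that no limit point has $|z|=R$. Our central result is the following.

**Theorem 2.**

*(a) Almost surely, the critical configurations of $\mathcal H^{(N)}$ converge to a configuration $\mathcal Z_\kappa\subset\ell^2\times\mathbb R$ with finitely many points over each ball.*

*(b) Take a typical critical point of level $E$, with $|E|<E_c$, and set*
$$L=\sqrt{d\,(1-E^2/E_c^2)} .$$
*Use as coordinate axes the eigenvectors of its Hessian, ordered by the modulus of the eigenvalue. Then*
$$\big\{\big(Lx,\ L^3[\phi(x)-\phi(0)]\big):\ \nabla\phi(x)=0\big\}\longrightarrow\mathcal Z_\kappa\quad\text{in law}.$$
*The same holds without conditioning on the height, with $L=\sqrt d$.*

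*(c) In both cases, $L$ times the distance to the nearest other critical point converges in law to a variable $R_\kappa$. Almost surely $0<R_\kappa<\infty$, and $\mathbb ER_\kappa\le6/\kappa$.*

In particular, the order $d^{-1/2}$ in Theorem 1 is optimal. Beyond the thresholds, and among minima, the behaviour is different.

**Theorem 3.** *In each of the following cases there is $r_0>0$, independent of $d$, for which the statement holds with probability tending to one.*

*(a) A typical critical point of level $E$, with $|E|>E_c$, has no other critical point within distance $r_0$.*

*(b) A typical minimum, either unconditioned or of level $E\ne-E_c$, has no other local minimum within distance $r_0$.*

Thus minima acquire a hard core, even though $r^{5-d}$ diverges at the origin for $d>5$. Part (b) proves a Euclidean counterpart of the isolation predicted in [11] above the threshold. It also rules out, for these minima, the small clusters left open there.

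Section 2 proves Theorem 1 and derives the limit (1). Section 3 proves Theorem 3, and Section 4 gives an example and open questions. Appendix A contains the convergence proof for Theorem 2. Appendix B supplies the random matrix estimates.

## 2 Asymptotic arrangement of the critical points

### 2.1 General formalism

Put $s=|x|^2/2$, $s'=|y|^2/2$ and $B_k(s)=\int p^ke^{-ps}\nu(dp)$. Then
$$G(|x-y|)=\sum_{k\ge0}B_k(s+s')\frac{(x\cdot y)^k}{k!}.$$
We realize $\phi$ as a radial field $\Phi(s)$, corresponding to $k=0$, plus an independent remainder. The Hessian at the origin is
$$H=W+\xi I,\qquad \xi=\Phi'(0).$$
Here $\xi$ is standard normal, and $W$ is an independent GOE matrix with off-diagonal variance one. Given $\phi(0)=u$, the mean and variance of $\xi$ are
$$\xi_0=-m_1u/m_0,\qquad \sigma^2=1-m_1^2/m_0\in(0,1).$$
When the height is not conditioned, we set $\xi_0=0$ and $\sigma=1$.

By the Kac–Rice formula, at a typical critical point $(\xi,W)$ has density proportional to
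$$|\det H|\,\exp\Big[-\frac{(\xi-\xi_0)^2}{2\sigma^2}-\frac14\operatorname{Tr}W^2\Big]. \tag{2}$$
For a minimum one inserts the factor $\mathbf 1_{H>0}$. Given these variables and $\nabla\phi(0)=0$, the field has its usual Gaussian conditional law. Regression gives
$$\phi(x)-\phi(0)=\tfrac12B_2(s)\,x\cdot Hx+\psi(s)+X(x), \tag{3}$$
where $\psi(s)$ is the conditional mean of $\Phi(s)-\Phi(0)$, minus $\xi sB_2(s)$.

We have $\psi(0)=\psi'(0)=0$, and all derivatives of $\psi$ are $O(|\xi|+|\xi_0|)$. The variable $\Phi''(0)+\xi/m_1$ is uncorrelated with $\phi(0)$ and has covariance $-\kappa^2$ with $\xi$. Hence
$$\psi''(0)=(1+\kappa^2)\xi-\kappa^2\,\frac{\xi-\xi_0}{\sigma^2}. \tag{4}$$

The residual $X$ is a centred, rotation-invariant Gaussian field, independent of $(\xi,W)$. Its Taylor series starts with a cubic of covariance
$$\tfrac16(x\cdot y)^3+\tfrac14\kappa^2|x|^2|y|^2\,x\cdot y .$$
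This cubic is the restriction of $Q$ to $\mathbb R^d$. If $v$ is supported on a set of coordinates, then the derivatives $\partial_kQ(v)$ with $k$ outside that set are independent, and
$$\mathbb E\,(\partial_kQ(v))^2=\tfrac12K|v|^4,\qquad K:=1+\kappa^2/2. \tag{5}$$

We shall use one standard bound. If $V$ is an $n$-dimensional subspace independent of $X$, then with probability at least $1-e^{-b^2}$,
$$\sup_{x\in V,\ |x|\le1}\|D^k(X|_V)(x)\|\le C_k(\sqrt n+b). \tag{6}$$
Indeed, unit directional derivatives of $X$ of any given order have variance bounded independently of $d$, since conditioning reduces variances. So $D^kX(x)[v_1,\dots,v_k]$ is bounded and Lipschitz in $L^2$ on a product of unit balls of $V$. The inequalities of Dudley and Borell give (6).

### 2.2 Pairing by the heat flow

The sign of $\det H$ is a topological charge, and such charges are known to screen each other on average [12]. We find the screening partner of each point by smoothing the field. Following critical points under smoothing is a familiar device in image analysis and cosmology [13, 14]. In high dimensions it gives the sharp scale, because of the following inequality.

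**Lemma 1.** *Let $\hat H=W+\xi I$ have its unweighted Gaussian law, and let $g$ be an independent standard vector. Then*
$$\mathbb E|\operatorname{adj}(\hat H)g|\le3\sqrt d\;\mathbb E|\det\hat H| .$$

*Proof.* Write $\hat H=\begin{pmatrix}a&b^{T}\\ b&D\end{pmatrix}$. Its determinant is $S\det D$, with $S=a-b\cdot D^{-1}b$. The first column of its adjugate is $(1,-D^{-1}b)\det D$.

Condition on $(D,\xi)$ and put $h^2=1+\operatorname{Tr}D^{-2}$. The mean length of that column is at most $h|\det D|$.

Let $Y=S-S'$, where $S'$ is a conditionally independent copy of $S$. In the eigenbasis of $D$, $Y$ is a sum of independent terms. Each is a multiple of a normal variable or of a product of two independent normal variables. Thus $\mathbb EY^2=4h^2$ and $\mathbb EY^4\le9(\mathbb EY^2)^2$. Hölder's inequality gives
$$2\,\mathbb E|S|\ge\mathbb E|Y|\ge 2h/3 .$$
So the mean length of the column is at most $3\,\mathbb E|\det\hat H|$. Rotation invariance and $\mathbb E|g|\le\sqrt d$ finish the proof. ∎

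*Proof of Theorem 1.* Let $\phi_t=e^{t\Delta/2}\phi$, and let $\mu$ be the spectral measure of $\phi$. Denote by $\omega_t$ and $v_t$ the mean and variance of $|k|^2$ under the probability measure proportional to $|k|^2e^{-t|k|^2}\mu(dk)$. Then $\dot\omega_t=-v_t$.

Under this measure, $|k|^2$ has the law of $\chi^2_{d+2}\,p/(1+2tp)$. Here $p$ is independent of $\chi^2_{d+2}$, with law proportional to $p(1+2tp)^{-d/2-1}\nu(dp)$. Consequently
$$\omega_0=\frac{d+2}{m_1},\qquad v_t\ge\frac{2\omega_t^2}{d+2},\qquad \omega_t\to0\ \text{ as }t\to\infty. \tag{7}$$

Let $\alpha_t$ be the variance of one component of $\nabla\phi_t$. The Hessian $H_t$ has the law of $\sqrt{\alpha_t\omega_t/(d+2)}\,\hat H$. The density of critical points of $\phi_t$ is therefore
$$\rho_t=\rho_0(\omega_t/\omega_0)^{d/2}.$$
Given $\nabla\phi_t=0$, the vector $U=\partial_t\nabla\phi_t$ is independent of $H_t$ and has the law of $\frac12\sqrt{\alpha_tv_t}\,g$.

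Consider the set
$$\Gamma=\{(x,t):\ t\ge0,\ \nabla\phi_t(x)=0\}.$$
By Bulinskaya's lemma [15, Ch. 6], almost surely zero is a regular value and $\phi$ is Morse. So $\Gamma$ is a properly embedded one-dimensional manifold whose boundary is the critical set of $\phi$. It is oriented by the nonvanishing tangent field
$$(-\operatorname{adj}(H_t)U,\ \det H_t).$$

Measure length on $\Gamma$ by $|dx|$. By the Kac–Rice formula for level sets [15, Ch. 6] and Lemma 1, the mean length per unit volume and unit time is at most
$$\tfrac32\,\rho_t\sqrt{d(d+2)\,v_t/\omega_t}.$$
Each component has at most two boundary points. By stationarity, the length $\ell$ of the component starting at a typical critical point therefore satisfies
$$\mathbb E\ell\le3\sqrt{d(d+2)}\int_0^{\omega_0}\Big(\frac{\omega}{\omega_0}\Big)^{d/2}\frac{d\omega}{\sqrt{v\,\omega}}, \tag{8}$$
where $v$ is regarded as a function of $\omega$. By (7), this is finite for $d\ge2$.

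A component with only one boundary point is a half-line. It has finite length, so $t\to\infty$ along it. Distinct half-lines pass through distinct critical points of $\phi_t$. Their density is thus at most $\rho_t$ for every $t$, and so it vanishes.

Every critical point is therefore joined by an arc to exactly one other. The tangent field enters $\{t>0\}$ at one end of the arc and leaves it at the other. Hence $\det H$ has opposite signs at the two ends.

It remains to evaluate (8). At $t=\theta/d$, the law of $p$ converges with its moments to the law proportional to $pe^{-\theta p}\nu(dp)$, uniformly for bounded $\theta$. At $\theta=0$, its variance divided by its squared mean is $m_1\kappa^2$.

Given $c<\kappa\sqrt{m_1}$, we can therefore choose $\delta>0$ such that $v_t\ge c^2\omega_t^2$ for $t\le\delta/d$ and large $d$. This range contributes at most
$$\frac{6\sqrt{dm_1}}{c\,(d-1)}$$
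to (8). For $t>\delta/d$, the ratio $\omega_t/\omega_0$ stays below a constant smaller than one. By (7), that range contributes an exponentially small amount. Letting $c\uparrow\kappa\sqrt{m_1}$ proves the theorem. ∎

### 2.3 Short range asymptotics

We now work in the setting of Theorem 2(b). Put $\Lambda=LH$. By (3), the rescaled field $\mathcal H_d(z)=L^3[\phi(z/L)-\phi(0)]$ is
$$\mathcal H_d(z)=\tfrac12z\cdot\Lambda z+Q(z)+\tfrac14c_d|z|^4+\mathcal U_d(z),\qquad c_d=\frac{\psi''(0)}{2L}. \tag{9}$$
This equation defines the remainder $\mathcal U_d$.

Let $P_0$ be the spectral projection of $\Lambda$ on $|\lambda|\le1$. For $j\ge1$, let $P_j$ be the projection on $2^{j-1}<|\lambda|\le2^j$. We call their ranges *blocks*. Put
$$P_{\le j}=\sum_{i\le j}P_i,\qquad \tau_j=\operatorname{Tr}(P_j\Lambda^{-1}),\qquad \xi_*=\frac{\xi_0}{1-\sigma^2/2}.$$
Then $\xi_*/\sqrt d\to-2E/E_c$, where $E=0$ in the unconditioned case.

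**Lemma 2.** *In probability, $\xi=\xi_*+O(1)$ and $\|H\|=O(\sqrt d)$. The eigenvalues of $\Lambda$ converge in law to $(\lambda_k)$. The variables*
$$\sup_j2^{-j}\operatorname{rank}P_{\le j}\qquad\text{and}\qquad\sum_j|\tau_j|$$
*are tight, and they are finite for the limiting spectrum. Finally,*
$$\sum_{j>N}\tau_j-\frac{\xi}{2L}\to0$$
*in probability, when first $d\to\infty$ and then $N\to\infty$.*

The proof is in Appendix B. Since $(\xi_*-\xi_0)/\sigma^2=\xi_*/2$, equation (4) gives $c_d=K\xi/2L+o(1)$. Hence, in the same double limit,
$$c_d-K\sum_{j>N}\tau_j\longrightarrow0. \tag{10}$$

This identity is the reason why the height drops out. By (5), eliminating the modes of block $j$ adds approximately $-\frac14K\tau_j|z|^4$ to the potential of the softer modes. By (10), these additions cancel the quartic term of (9).

Some care is needed in making this exact. The sum $\sum_k1/|\lambda_k|$ diverges, so absolute bounds on the elimination lose a factor $\log d$. Appendix A removes this divergence and proves parts (a) and (b) of Theorem 2.

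Part (c) then follows. By (b), the rescaled nearest-neighbour distance converges in law in $(0,\infty]$. The limit $R_\kappa$ is a function of $\mathcal Z_\kappa$, so it is the same at all levels. In the unconditioned case, Theorem 1 and Fatou's lemma give $\mathbb ER_\kappa\le6/\kappa$.

## 3 Application to minima and to levels beyond the threshold

Here we need only macroscopic information about the Hessian. Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$. Put
$$\Omega(x)=\int\log|x+y|\,\mathrm{sc}(dy),\qquad \zeta=\lim\xi_0/\sqrt d .$$

**Lemma 3.** *In the cases of Theorem 3, the following limits hold in probability. The empirical spectral law of $W/\sqrt d$ tends to $\mathrm{sc}$, and $\|W\|/\sqrt d\to2$. Moreover, $\xi/\sqrt d$ tends to the maximizer $x_*$ of*
$$\Omega(x)-(x-\zeta)^2/2\sigma^2,$$
*taken over $\mathbb R$ in case (a) and over $[2,\infty)$ in case (b).*

This is also proved in Appendix B. The function being maximized is strictly concave, and $\Omega'(x)=x/2$ on $[-2,2]$.

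*Proof of Theorem 3.* Put $f=(\phi-\phi(0))/\sqrt d$. By (3), (6) and Lemma 3, with probability tending to one the derivatives of $f$ up to order six are bounded on the unit ball by a constant.

In case (a), and in case (b) with $E<-E_c$, we have $|x_*|>2$. The Hessian of $f$ is then definite on a ball of fixed radius, and that ball contains only one critical point.

In the remaining cases $x_*=2$, and
$$a:=\frac{2-\zeta}{\sigma^2}-1>0 .$$
Equation (4) gives $\psi''(0)/\sqrt d\to2K-\kappa^2a$.

Let $\mu_k$ be the eigenvalues of $H$. For a small $\delta>0$, let $V$ be the span of the eigenvectors with $\mu_k\le\delta\sqrt d$. By Lemma 3, $\dim V\le\delta d$.

On $V^\perp$ we have $D^2f(0)\ge\delta$. The implicit function theorem gives a map $\chi:V\to V^\perp$, defined near the origin, whose graph is the set where the $V^\perp$-component of $\nabla f$ vanishes. The size of this neighbourhood is independent of $d$. So are the bounds on the first five derivatives of
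$$\hat f(v)=f(v+\chi(v)).$$
Every local minimum of $f$ near the origin corresponds to a local minimum of $\hat f$.

The map $\chi$ starts at second order. Substituting its leading term into (3), the quartic Taylor term of $\hat f$ at a unit vector $v\in V$ is
$$\frac{\psi''(0)}{8\sqrt d}-\frac{v\cdot Hv}{4\sqrt d}+\frac{D^4X(0)[v,v,v,v]}{24\sqrt d}-\frac1{2\sqrt d}\sum_{\mu_k>\delta\sqrt d}\frac{(\partial_kQ(v))^2}{\mu_k}. \tag{11}$$
The second term is negative. By (6), the third is $O(\sqrt\delta)$ uniformly in $v$.

For an upper bound on the last term, keep only the eigenvalues $\mu_k>\epsilon\sqrt d$, where $\epsilon>\delta$. For fixed $v$, (5) shows that the result is a weighted sum of independent squared normal variables, with weights $O(1/\epsilon d)$. Its mean tends to
$$-\frac K4\int_{y+2>\epsilon}\frac{\mathrm{sc}(dy)}{y+2},$$
and this tends to $-K/4$ as $\epsilon\to0$. A deviation of size $\epsilon$ has probability at most $e^{-c_\epsilon d}$.

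By (6), this truncated sum is $C_\epsilon$-Lipschitz in $v$. The unit sphere of $V$ has an $\epsilon/C_\epsilon$-net with at most $(C'_\epsilon)^{\delta d}$ points. We choose $\epsilon$ small and then $\delta$ smaller. A union bound now shows that (11) is at most
$$\frac{2K-\kappa^2a}{8}-\frac K4+\frac{\kappa^2a}{16}=-\frac{\kappa^2a}{16}$$
for all unit $v\in V$, with probability tending to one.

The bound on the fifth derivative gives $r_0>0$ such that $q(t)=\hat f(tv)$ satisfies $q''''<0$ on $[0,r_0]$, for every unit $v\in V$. Suppose that $tv$ is a local minimum, with $0<t\le r_0$. Then $q''(0)>0$ and $q''(t)\ge0$. Since $q''$ is concave, it is positive on $[0,t)$. This contradicts $q'(0)=q'(t)=0$. ∎

## 4 Discussion

The thresholds $\pm E_c$ separate two kinds of local geometry. Between them, the nearest neighbour of a typical critical point lies at distance of order $1/L$ and differs from it in height by $O(L^{-3})$. Beyond them, its distance is bounded below independently of $d$.

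In arbitrary units,
$$\kappa^2=1-\frac{m_2^2}{m_1m_3},\qquad E_c=\frac{m_1}{\sqrt{m_2}}+\frac{m_0\sqrt{m_2}}{m_1}.$$
As an example, take $G(r)=(1+r^2/2)^{-\gamma/2}$ with $\gamma>0$, which has the power law decay considered in [1]. Then
$$\kappa^2=\frac2{\gamma+4},\qquad E_c=\frac{2(\gamma+1)}{\sqrt{\gamma(\gamma+2)}} .$$

Several questions remain open.

- For the excluded covariance $e^{-r^2/2}$ we have $\kappa=0$, and (8) gives a bound of order one only.
- We have not treated the levels $E=\pm E_c$.
- Theorem 2 gives convergence in law. Convergence of the mean $\mathcal C(r)$ would also require uniform integrability.
- The exponential growth of the number of neighbours predicted in [11] suggests that $\mathcal Z_\kappa$ is infinite. We have not proved this.

## Appendix A. Details of the derivation in Section 2.3

We treat three systems together: the field $\mathcal H_d$, the polynomials $\mathcal H^{(N)}$, and the infinite system (1). In the last two, $c=0$ and $\mathcal U=0$.

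We couple them so that each eigenvalue converges almost surely and the arrays $J,g$ are the same for all $d$. Limits in $d$ below hold in probability. Limits of $\mathcal H^{(N)}$ hold almost surely.

### A.1 Estimates

Write $Q(z)=\frac13T(z,z,z)$ with $T$ symmetric and trilinear. Let $T(u,v)$ denote the vector $T(u,v,\cdot)$, so that $\nabla Q(z)=T(z,z)$.

There is a random constant $M$, tight in $d$ and finite for the infinite system, with the following properties.

(i) We have $\|\Lambda^{-1}\|\le M$, $|c|\le M$, $\sum_j|\tau_j|\le M$ and $\operatorname{rank}P_{\le j}\le M2^j$.

(ii) On the range of $P_{\le j}$, the norm of $T$ is at most $M2^{j/2}$.

(iii) For $j\ge1$ and $v,w$ in the range of $P_{\le j/8}$,
$$\big|2\,T(v,w)\cdot\Lambda^{-1}P_jT(v,v)-K\tau_j|v|^2\,v\cdot w\big|\le M2^{-j/8}|v|^3|w| .$$

Property (i) is Lemma 2. Property (ii) follows from (6) and a union bound.

For (iii), condition on $\Lambda$. The form $2T(v_1,v_2)\cdot\Lambda^{-1}P_jT(v_3,v_4)$ is a sum of independent terms, indexed by the coordinates of block $j$. Differentiating (5) identifies its mean with the subtracted term. The form has $O(2^{j/2})$ coefficients, each of variance $O(2^j\cdot2^{-2j})$. The squared Hilbert–Schmidt norm of its fluctuation therefore has mean $O(2^{-j/2})$. Multiplying by $2^{j/4}$, summing over $j$ and applying Markov's inequality gives (iii).

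We also need a property of the remainder.

(iv) For fixed $R$, the derivatives of $\mathcal U_d$ up to order three are bounded on $|z|\le R$ by a tight constant. On any fixed finite set of coordinates they tend to zero uniformly on that ball.

To see this, let $s=|z|^2/2L^2$. Then
$$\mathcal U_d=\big[L^3X(z/L)-Q(z)\big]+\tfrac12\big[B_2(s)-1\big]\,z\cdot\Lambda z+\big[L^3\psi(s)-\tfrac14c_d|z|^4\big].$$
By (6) with $k=4$, the first term is $O(\sqrt n/L)$ in $C^3$ on $n$ coordinates. The second is $O(\|\Lambda\|/d)$, with $\Lambda$ restricted to those coordinates, and $\|\Lambda\|=O(d)$. The third is $O(1/d)$.

### A.2 A change of variables

We subtract from each block its response to much softer blocks. The idea is borrowed from the paracontrolled approach to singular equations [16]. No result of that theory is needed.

Put $z_j=P_jz$ and $z_{\le j}=P_{\le j}z$. Put $\hat z_j=P_{\le j/8}z$ for $j\ge1$, and $\hat z_0=0$. Define $y$ by
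$$z_j=y_j+e_j,\qquad e_j=-\Lambda^{-1}P_jT(\hat z_j,\hat z_j), \tag{A1}$$
and introduce the norm
$$\|y\|=\sum_j2^{17j/32}|y_j| .$$
The relation (A1) is triangular, so it determines $z=\Psi(y)$.

The map $\Psi$ takes bounded sets to bounded subsets of $\ell^2$. Indeed, let $r_j=1+|z_{\le j}|$. By (ii),
$$r_j\le C+C\sum_{1\le i\le j}2^{-i/2}\,r_{\lfloor i/8\rfloor}^2 .$$
This first gives $r_j\le Cr_{\lfloor j/8\rfloor}^2$, and hence $\log r_j=O(j^{1/3})$. Substituting back shows that $r_j$ is bounded.

In the new variables,
$$\Lambda^{-1}\nabla\mathcal H(\Psi(y))=y+\mathcal K(y),$$
$$\mathcal K(y)_j=\Lambda^{-1}P_j\big[T(z,z)-T(\hat z_j,\hat z_j)+c|z|^2z+\nabla\mathcal U(z)\big].$$
In the infinite system, $P_jT(z,z)$ means $\lim_nP_jT(z_{\le n},z_{\le n})$. Its existence is part of the next proof.

**Lemma 4.** *If $|z|\le R$ and $Y=1+\|y\|<\infty$, then*
$$|\mathcal K(y)_j|\le CY2^{-9j/16}.$$
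*The constant $C$ depends only on $R$ and the constants in (i)–(iv).*

*Proof.* By (ii),
$$|e_j|\le C2^{-j/2},\qquad |z_j|\le CY2^{-j/2},\qquad |z-\hat z_j|\le CY2^{-j/16}. \tag{A2}$$
Let $w$ be a unit vector in block $j$. We have
$$T(z,z,w)-T(\hat z_j,\hat z_j,w)=T(z_{\le j}-\hat z_j,\ z_{\le j}+\hat z_j,\ w)+\sum_{n>j}D_n,$$
where $D_n=T(z_n,\ z_{\le n-1}+z_{\le n},\ w)$. By (ii) and (A2), the first term on the right is at most $CY2^{7j/16}$, and each $|D_n|\le CY$.

For $n>8j$ we split further:
$$D_n=T(y_n,\ z_{\le n-1}+z_{\le n},\ w)+T(e_n,\ z_{\le n-1}+z_{\le n}-2\hat z_n,\ w)+2T(e_n,\hat z_n,w).$$
The first two terms are $O(Y2^{-n/32})$ and $O(Y2^{-n/16})$. Property (iii) applies to the third. Replacing $\hat z_n$ by $z$ in the result, we obtain
$$D_n=-K\tau_n|z|^2\,z\cdot w+O(Y2^{-n/32}). \tag{A3}$$
By (i), $\sum_{n>j}|D_n|\le CY(j+1)$. The terms containing $c$ and $\mathcal U$ are bounded. Multiplying by $\|\Lambda^{-1}P_j\|\le C2^{-j}$ proves the lemma. ∎

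The bound is linear in $Y$, and this controls every critical point in the ball. At such a point $y=-\mathcal K(y)$. Also $|y_j|\le R+|e_j|\le C$. Hence for every $N$,
$$\|y\|\le C2^{17N/32}+C2^{-N/32}(1+\|y\|).$$
Choosing $N$ large, we find
$$\|y\|\le C\quad\text{at every critical point with }|z|\le R. \tag{A4}$$
In the infinite system, critical points are by definition the zeros of $I+\mathcal K$ with $\|y\|<\infty$. In the finite systems that condition is automatic.

### A.3 Convergence of the equations

Embed block $j$ as the first coordinates of a $j$-th copy of $\ell^2$. Extend $\Psi$ and $\mathcal K$ by first projecting onto these coordinates. All the systems then act on one separable Banach space with norm $\|\cdot\|$, and no zeros are added. Almost surely no $|\lambda_k|$ is a power of two. So any fixed number of blocks eventually have the same coordinates as in the limit.

We claim that $\mathcal K_d\to\mathcal K$ in $C^1$ on bounded sets.

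First omit $\mathcal U_d$. By Lemma 4, the blocks $j>N$ contribute $O(2^{-N/32})$ to the norm, so it is enough to treat a fixed block $j$. The terms $D_n$ with $n\le N$ are polynomials in finitely many variables, with convergent coefficients. For $N>8j$, (A3) gives
$$\sum_{n>N}D_n+c_d|z|^2z\cdot w=\Big(c_d-K\sum_{n>N}\tau_n\Big)|z|^2z\cdot w+O(2^{-N/32}).$$
This is negligible by (10). The corresponding tail in the infinite system is negligible by (i). Uniform convergence follows.

All the estimates used are bounds on multilinear forms. They therefore hold for complex $y$, if $|z|^2$ is replaced by $\sum_kz_k^2$ in the equations. Thus the maps are analytic, and Cauchy's inequality gives convergence in $C^1$. It also gives $\|P_jD\Psi\|\le C2^{-j/2}$ on bounded sets.

Now restore $\mathcal U_d$. By (iv), its contribution to block $j$ is $O(2^{-j})$ in $C^1$, so again a fixed block suffices. By (iv), replacing $\Psi$ and $D\Psi$ by their first $N$ blocks costs $O(2^{-N/2})$. The resulting finite-dimensional expression tends to zero, again by (iv). This proves the claim.

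The same argument applies to $\mathcal H^{(N)}$. By (A2), the maps $\Psi$ also converge uniformly on bounded sets, as maps into $\ell^2$.

### A.4 The limiting zeros are non-degenerate

By Lemma 4, the limiting map $\mathcal K$ and its derivative are compact. So $I+D\mathcal K$ is Fredholm of index zero. At $y=0$ it is the identity.

Let $J^{[N]}$ be the finite array of those $J_{ijk}$ whose three indices lie in blocks $0,\dots,N$. Condition on all the other variables. Use the coordinates $(z_0,\dots,z_N,y_{N+1},\dots)$. They differ from $y$ by a polynomial diffeomorphism in finitely many variables, and their relation to $z$ does not involve $J^{[N]}$.

In these coordinates, $F=\Lambda^{-1}\nabla\mathcal H$ is affine in $J^{[N]}$. The gradient of a cubic form at a nonzero point can be prescribed freely. Hence, whenever $z_{\le N}\ne0$, the derivative of $F$ in $J^{[N]}$ maps onto the range of $P_{\le N}$.

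Consider the zeros of $F$, as a function of both the point and $J^{[N]}$, at which the total derivative is surjective. They form a smooth finite-dimensional manifold $Z_N$. Apply Sard's theorem to the projection of $Z_N$ onto $J^{[N]}$. For almost every $J^{[N]}$, all zeros belonging to $Z_N$ are non-degenerate. Almost surely this holds for every $N$.

At any nonzero zero, the range of $I+D\mathcal K$ is closed and has finite codimension. Adding the range of $P_{\le N}$ gives the whole space when $N$ is large. So this zero belongs to some $Z_N$ and is non-degenerate.

### A.5 Proof of Theorem 2(a) and (b)

The map $I+\mathcal K$ is proper on closed bounded sets. It therefore has finitely many zeros in each such set, and it is bounded away from zero outside small neighbourhoods of them.

By Section A.3 and the inverse function theorem, each approximating system eventually has exactly one zero in each neighbourhood, and no others in the bounded set. By (A4), this accounts for all its critical points with $|z|\le R$. Their positions therefore converge.

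For the heights, (9) gives at a critical point
$$3\mathcal H_d(z)=\tfrac12z\cdot\Lambda z-\tfrac14c_d|z|^4+\big(3\,\mathcal U_d-z\cdot\nabla\mathcal U_d\big).$$
The last bracket tends to zero by (iv) and (A2). By (A2), (A4) and property (iii) with $v=w=\hat z_n$,
$$z_n\cdot\Lambda z_n=\tfrac12K\tau_n|z|^4+O(2^{-n/32}).$$
Using (10) once more, the heights converge to $\frac16\sum_nz_n\cdot\Lambda z_n$, evaluated at the limiting point. The same holds for $\mathcal H^{(N)}$. These limiting positions and heights constitute $\mathcal Z_\kappa$. ∎

## Appendix B. Details of the random matrix estimates

### B.1 Proof of Lemma 2

We follow the device of Fyodorov [2] and adjoin $y_0=-\xi$ to the eigenvalues of $W$. By (2), the resulting points have the law of a GOE spectrum of size $d+1$ in which one eigenvalue $y_0$ is marked, with weight
$$w(y_0)=\exp\big[-\tfrac12(\sigma^{-2}-\tfrac12)(y_0+\xi_*)^2\big].$$
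The eigenvalues of $H$ are the differences between the other points and $y_0$.

Let $\mathcal N(I)$ count the eigenvalues of the unweighted GOE in an interval $I$. Let $\bar{\mathcal N}(I)$ be the integral over $I$ of $(2\pi)^{-1}\sqrt{(4d-y^2)_+}$. Then
$$\|\mathcal N(I)-\bar{\mathcal N}(I)\|_{L^2}\le C\big(1+\sqrt d\,|I|\big)^{1/2}. \tag{B1}$$
This follows from three known facts.

1. Superimpose independent GOE spectra of sizes $d$ and $d+1$. The even-numbered points form a GUE spectrum of size $d$ [17].
2. The mean GUE count of any interval differs from $\bar{\mathcal N}$ by $O(1)$ [18].
3. The variance of a GUE count is at most its mean, since the process is determinantal [20].

By independence, facts 1–3 bound the variance of each GOE count. By interlacing, the two GOE means differ by $O(1)$, so facts 1 and 2 also determine the means.

The point $-\xi_*$ lies in the bulk, so (B1) gives $\mathbb E\sum_iw(y_i)\asymp\sqrt d$. Divide the line into cells of length $d^{-1/2}$. Their counts are uniformly bounded in $L^2$, and so $\xi-\xi_*$ is tight. The marked law has at most polynomial density with respect to the GOE, which gives $\|H\|=O(\sqrt d)$.

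Around any sequence of points in the bulk, the rescaled GOE spectrum converges in law to $\mathrm{Sine}_1$ [19, Theorem 1]. We apply this to the cells within bounded distance of $-\xi_*$, using the $L^2$ bound for uniform integrability. The spectrum seen from the marked point converges to the Palm version of $\mathrm{Sine}_1$. The local eigenvalue density is asymptotic to $L/\pi$, which gives the stated normalization.

Let $n(t)$ count the eigenvalues of $\Lambda$ between $0$ and $t$, and let $\bar n(t)$ be the corresponding value of $\bar{\mathcal N}$. Moving $y_0$ to an end of its cell changes $n(t)-\bar n(t)$ by at most a constant plus the counts in two intervals of length $d^{-1/2}$. Applying Cauchy–Schwarz and (B1) in each cell, we get under the marked law
$$\mathbb E|n(t)-\bar n(t)|\le C\sqrt{1+|t|}.$$
This gives the bound on the ranks. Integration by parts gives, for $j\ge1$,
$$\mathbb E|\tau_j-\bar\tau_j|\le C2^{-j/2},$$
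where $\bar\tau_j$ is defined with the semicircle density in place of the spectrum.

With probability tending to one, $-\xi$ lies in a fixed compact part of the bulk. The rescaled semicircle densities at $t$ and $-t$ then differ by $O(|t|/d)$, and they vanish for $|t|>Cd$. Hence $|\bar\tau_j|\le C2^j/d$, and $\bar\tau_j=0$ for $2^j>2Cd$. The principal-value Stieltjes transform of the semicircle gives
$$\sum_{j\ge1}\bar\tau_j=\frac{\xi}{2L}+O(1/d).$$
The assertions about $\tau_j$ follow. Fatou's lemma gives the assertions about the limiting spectrum. ∎

### B.2 Proof of Lemma 3

We use Gaussian concentration and the convergence of the GOE spectral measure and norm [20]. Put $A_x=W/\sqrt d+x$, with eigenvalues $a_i$.

The function $\sum_i\log\max(|a_i|,\epsilon)$ is $C/\epsilon$-Lipschitz in the Gaussian entries. Hence, locally uniformly in $x$,
$$\|\det A_x\|_{L^2}\le e^{d\,\Omega(x)+o(d)}. \tag{B2}$$
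For all $x$ we also have $\|\det A_x\|_{L^2}\le(C+|x|)^d$.

A fixed deviation of the spectral law of $W/\sqrt d$ from $\mathrm{sc}$, or of $\|W\|/\sqrt d$ from $2$, has Gaussian probability at most $e^{-cd}$. For $|x|>2$ it follows that, with probability tending to one, $A_x$ is definite and $|\det A_x|\ge e^{d\Omega(x)-o(d)}$. For $x\le2-\epsilon$, concentration of the spectral measure gives $\mathbb P(A_x>0)\le e^{-cd^2}$.

In all cases of the lemma, $|x_*|\ge2$. Laplace's method applied to (2) therefore determines the exponential order of the normalization, and shows that $\xi/\sqrt d\to x_*$. By (B2) and Cauchy–Schwarz, an event concerning $W$ of Gaussian probability $e^{-cd}$ remains exponentially unlikely under the weighted law. This proves the other two assertions. ∎
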